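# The Price of Per-Input Gains in Estimator-Enhanced Feedback-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yousefi and Simpson-Porco showed that a model-based estimator stabilizes feedback-based optimization of a stable linear plant for every value of a single controller time constant. We ask how accurate the model must be when each input has its own time constant. For smooth separable convex costs, strongly convex in the input, with box constraints and correct DC gains, we prove global exponential stability for all time constants under an error bound that depends only on the DC gain. The bound decays exponentially in the number of inputs, and this is unavoidable in the worst case. For unconstrained separable quadratic costs with weight ratio $\kappa$, on tree networks of size at most $\ln^2\kappa$, the worst-case tolerable error is $\kappa^{-\theta+o(1)}$ with $\theta=\sin^2(\pi/8)$. A common time constant tolerates an error of $1/\ln^2\kappa$ on the same problems. We also give a counterexample to the reduced-model theorem of Yousefi and Simpson-Porco, and a corrected theorem for separable costs.

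## I. Introduction

Feedback-based optimization (FBO) regulates a plant to an optimal steady state by running an optimization algorithm on live measurements [2]. Most stability proofs require the algorithm to be slow relative to the plant [3], [4]. Yousefi and Simpson-Porco [1] avoid this requirement by using an estimator to subtract the predicted transient from the measurement. With an exact model, their estimator-enhanced FBO (EE-FBO) is stable for every controller time constant $\tau>0$. They state the same conclusion for a model that omits sufficiently fast dynamics.

These results use one $\tau$ for all inputs. When the inputs are separate devices, it is natural to tune each separately, for example by matching its time constant to the curvature of its cost. With an exact model and separable costs this freedom is harmless. We show that with an inexact model it can be very expensive.

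The closest results address different questions. Bianchi and Dörfler [5] obtain stability for every common gain when the cost is sufficiently strongly convex. The tests of [6] certify robustness to a static model error for a given cost, and [7] studies decentralized FBO at low gain. The small-gain argument in [1] uses a controller gain that grows linearly with the ratio $\kappa$ of output to input curvature. To our knowledge, no earlier result gives a margin that is uniform over costs and per-input gains, or a limit on such margins.

*Contributions:* Throughout, the costs are smooth, convex and separable, the input cost is strongly convex, the constraints form a box, and the model has the correct DC gains.

1. Section III gives a positive model-error margin that is valid for all such costs and all per-input time constants. For a totally unimodular DC gain with $m$ inputs and a suitable estimator gain, it is at least $2^{-m}/\sqrt m$.
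2. Section IV constructs tree networks on which the margin is $O(1.1^{-m})$. For unconstrained quadratic costs on trees, it shows that $\theta=\sin^2(\pi/8)\approx0.146$ is the exact exponent of $\kappa$, up to polynomial factors in the network size. The destabilizing tuning is the natural one, with time constants proportional to curvatures.
3. Section V shows that [1, Theorem 4.1] is false as stated and proves a corrected version with a cost-independent threshold. It also shows that one neglected actuator lag can realize the loss in item 2.

We use several known ideas. The geometry of weighted least squares is from [8], [9]. Gap functions serve as storage functions for velocities in population games [10]. Passive RC circuits have long been known to amplify voltage [11]. The sector inequality behind $\theta$ is due to Liskevich and Perelmuter [12]; see also [13]. Our extremal network is modelled on the spiralling solutions of elliptic equations with complex coefficients [14].

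## II. Background: EE-FBO with an Inexact Model

The plant is
$$\dot x=Ax+Bu+Ew,\qquad y=Cx+D_uu+D_ww, \tag{1}$$
where $A$ is Hurwitz, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $w$ is constant. Let $P(s)$ be the transfer matrix from $u$ to $y$. Let $\Pi=P(0)\ne0$ and $\Pi_w$ be the DC gains from $u$ and $w$. Define
$$\Psi(u,v)=f(u)+g(\Pi u+v),\qquad u^\star(v)=\arg\min_{u\in\mathcal U}\Psi(u,v).$$
The goal is to reach $u^\star(\Pi_ww)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm, and $\|\cdot\|_t$ for the $L_2[0,t]$ norm.

**Assumption 2.1 (Separable Costs).** The set $\mathcal U$ is a product of nonempty closed intervals. The function $f(u)=\sum_jf_j(u_j)$ is $\mu$-strongly convex with $\ell_f$-Lipschitz gradient, and $g(y)=\sum_eg_e(y_e)$ is convex with $\ell_g$-Lipschitz gradient. As in [1], the step size satisfies $0<\eta<2\mu/(\ell_f+\ell_g\|\Pi\|^2)^2$.

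Under this assumption $u^\star$ is Lipschitz, $\eta\ell_g\|\Pi\|^2\le1$, and $u\mapsto u-\eta\nabla_u\Psi(u,v)$ is a contraction with a factor $\rho_0<1$ independent of $v$.

The designer has a model of the form (1), whose matrices and transfer matrix carry hats. Put
$$\mathbf A_{\rm aug}=\begin{bmatrix}\hat A&\hat E\\0&0\end{bmatrix},\qquad \mathbf B_{\rm aug}=\begin{bmatrix}\hat B\\0\end{bmatrix},\qquad \mathbf C_{\rm aug}=\begin{bmatrix}\hat C&\hat D_w\end{bmatrix}.$$
With estimator state $\zeta=(\hat x,\hat w)$ and Euclidean projection $P_{\mathcal U}$, the controller is
$$\begin{aligned}
\dot\zeta&=\mathbf A_{\rm aug}\zeta+\mathbf B_{\rm aug}u-\mathbf L(y-\hat y), & \hat y&=\mathbf C_{\rm aug}\zeta+\hat D_uu,\\
T\dot u&=P_{\mathcal U}\big(u-\eta\nabla_u\Psi(u,v)\big)-u, & v&=y-\hat y+\Pi_w\hat w,
\end{aligned}\tag{2}$$
where $T=\operatorname{diag}(\tau_1,\dots,\tau_m)\succ0$. Both designs in [1] have this form with $T=\tau I$.

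**Assumption 2.2 (Model and Estimator).** The model has DC gains $\Pi$ and $\Pi_w$, and $\Pi_w$ has full column rank. The matrices $\hat A$ and $\mathcal A=\mathbf A_{\rm aug}+\mathbf L\mathbf C_{\rm aug}$ are Hurwitz.

The model error is $\Delta=P-\hat P$, so $\Delta(0)=0$. The transfer matrix from $y$ to $v$ is
$$W(s)=I+\mathcal C(sI-\mathcal A)^{-1}\mathbf L,\qquad \mathcal C=\begin{bmatrix}\hat C&\hat D_w-\Pi_w\end{bmatrix}.$$
From zero initial conditions, $y=\hat Pu$ gives $v=0$. Hence $\xi=(x,\zeta)$ is the state of a stable linear system whose transfer matrix from $u$ to $v$ is $W\Delta$. For constant $u$, its steady state has $\hat w=w$, $\hat y=y$ and $v=\Pi_ww$. In particular, $W(0)=I$ when $\Pi_w$ is invertible.

There is always a gain for which $W\equiv I$. Let $\mathbf V=\operatorname{col}(-\hat A^{-1}\hat E,I)$ and $\mathbf L^\circ=-\mathbf V\Pi_w^{\mathsf T}$. Then $\mathcal A\mathbf V=-\mathbf V\Pi_w^{\mathsf T}\Pi_w$ and $\mathcal C\mathbf V=0$, and the remaining eigenvalues of $\mathcal A$ are those of $\hat A$. So $\mathcal A$ is Hurwitz and $W\equiv I$. This is the internal model control structure [15].

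The *margin* of a family of costs and tunings is the supremum of those $\delta$ for which every closed loop in the family with $\|\Delta\|_\infty<\delta$ is globally exponentially stable.

## III. Unconditional Stability with Per-Input Gains

### A. Constants Determined by the DC Gain

Let $\Pi_{IJ}$ range over the nonsingular square submatrices of $\Pi$, and let $\Pi_j$ be column $j$ of $\Pi$. Define a norm on $\mathbb R^p$ by
$$|h|_\Pi=\max\Big\{\frac{|h|}{\|\Pi\|},\ \max_{I,J}\big|\Pi_{IJ}^{-1}h_I\big|_\infty\Big\},$$
and set
$$\alpha=\max_{|h|=1}|h|_\Pi,\qquad \nu=\max_j|\Pi_j|_\Pi,\qquad \Gamma(\Pi)=\alpha\Big(\sum_{k=0}^{m-1}(1+\nu)^{2k}\Big)^{1/2}.$$
If $\Pi$ is totally unimodular, meaning that all its minors lie in $\{0,\pm1\}$, then Cramer's rule gives $\alpha\le\sqrt m$ and $\nu=1$. In that case $\Gamma(\Pi)<\sqrt m\,2^m$.

By [8], the least-squares solution of a linear system of full column rank lies in the convex hull of the solutions of its nonsingular square subsystems. Apply this to $Q^{1/2}\Pi x=Q^{1/2}h$, $H^{1/2}x=0$, with diagonal $H\succ0$ and $Q\succeq0$. The result is
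$$(H+\Pi^{\mathsf T}Q\Pi)^{-1}\Pi^{\mathsf T}Qh\in\operatorname{conv}\big(\{0\}\cup\{\Pi_{IJ}^{-1}h_I\}_{I,J}\big), \tag{3}$$
where each vector on the right is padded with zeros outside $J$.

### B. Stability Analysis

The main step is that every group of inputs contains one member that moves no faster than the signal driving the group. The proof is in the Appendix.

**Proposition 3.1 (Least Active Input).** Let Assumption 2.1 hold, and let $u$ solve the $u$-equation in (2) for a continuously differentiable signal $v$. For nonempty $\mathcal J\subseteq\{1,\dots,m\}$, put $v^{\mathcal J}=v+\sum_{j\notin\mathcal J}\Pi_ju_j$. Let $u^\circ_{\mathcal J}$ minimize $\Psi(\cdot,v(0))$ over the feasible inputs in $\mathcal J$, with the other inputs fixed at their initial values. Then
$$\min_{j\in\mathcal J}\|\dot u_j\|_t\le\big\|\,|\dot v^{\mathcal J}|_\Pi\big\|_t+c\,|u_{\mathcal J}(0)-u^\circ_{\mathcal J}|\qquad(t\ge0),$$
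where $c$ depends only on $T$.

**Theorem 3.2 (Cost-Independent Margin).** Let Assumptions 2.1 and 2.2 hold, and suppose that $\|W\Delta\|_\infty<1/\Gamma(\Pi)$. Then, for every $w$ and all $\tau_1,\dots,\tau_m>0$, (i) the system (1), (2) has a unique equilibrium, at which $u=u^\star(\Pi_ww)$, and (ii) this equilibrium is globally exponentially stable.

*Proof of Theorem 3.2:* At an equilibrium $v=\Pi_ww$, so $u=u^\star(\Pi_ww)$, and this determines $\xi$. This proves (i).

Let $X$ be the deviation of $(\xi,u)$ from equilibrium. Below, $c$ denotes constants independent of $t$ and $X(0)$. The partial minimizers in Proposition 3.1 are Lipschitz in their data and agree with $u_{\mathcal J}$ at equilibrium. Hence $|u_{\mathcal J}(0)-u_{\mathcal J}^\circ|\le c|X(0)|$.

Fix $t$ and relabel the inputs so that $n_j=\|\dot u_j\|_t$ is nondecreasing in $j$. Proposition 3.1 with $\mathcal J=\{k,\dots,m\}$ gives
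$$n_k\le\alpha\|\dot v\|_t+c|X(0)|+\nu\sum_{j<k}n_j .$$
By induction, $n_k\le(1+\nu)^{k-1}(\alpha\|\dot v\|_t+c|X(0)|)$. Therefore
$$\|\dot u\|_t\le\Gamma(\Pi)\|\dot v\|_t+c|X(0)|.$$
Differentiating the linear subsystem gives
$$\|\dot v\|_t\le\|W\Delta\|_\infty\|\dot u\|_t+c|X(0)|.$$
Together these yield $\|\dot u\|_t\le c|X(0)|$, and then $\|\dot X\|_t\le c|X(0)|$.

We next bound $X$ by $\dot X$. Let $\mathbf A$ and $\mathbf C$ be the state and output matrices of the linear subsystem. Its DC gain from $u$ is zero, so $v-\Pi_ww=\mathbf C\mathbf A^{-1}\dot\xi$. The contraction property gives $|u-u^\star(v)|\le|T\dot u|/(1-\rho_0)$. Since $u^\star$ is Lipschitz and $\mathbf A$ is invertible, it follows that $|X|\le c|\dot X|$.

By time invariance, $V(t)=\int_t^\infty|X|^2$ satisfies $V(t)\le c|X(t)|^2=-c\dot V(t)$. So $V$ decays exponentially. The closed-loop vector field has a global Lipschitz constant $L$, so $|X(t')|\ge e^{-L(t'-t)}|X(t)|$ for $t'\ge t$. Thus $|X(t)|^2\le2LV(t)$, which proves (ii). $\square$

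## IV. Sharp Limits on Tree Networks

### A. Network Model

Consider a tree with $p$ oriented lines. Input $j$ is a transfer from a tail node to a different head node, and output $e$ is the flow on line $e$. Thus $\Pi_{ej}=\pm1$ if the path of transfer $j$ crosses line $e$ forwards or backwards, and $\Pi_{ej}=0$ otherwise. Such a *network matrix* is totally unimodular [16, Section 19.3].

**Assumption 4.1 (Quadratic Costs on a Tree).** The matrix $\Pi$ is a network matrix, $\mathcal U=\mathbb R^m$, $f(u)=\frac12\sum_jh_ju_j^2$, and $g(y)=\frac12\sum_eq_ey_e^2$. The weights are positive and satisfy $q_e\le\kappa h_j$ for all $e,j$, where $\kappa\ge1$.

With $H=\operatorname{diag}(h_j)$ and $Q=\operatorname{diag}(q_e)$, the optimizer in (2) is the stable linear system $u=-K(s)v$, where
$$K(s)=(Z+\Pi^{\mathsf T}Q\Pi)^{-1}\Pi^{\mathsf T}Q,\qquad Z=H+sT/\eta .$$

Call lines and transfers *branches*. For a complex function $\varphi$ on the nodes, let $\nabla_b\varphi$ be its value at the head of branch $b$ minus its value at the tail. Every $\lambda\in\mathbb C^p$ has the form $\lambda_e=\nabla_e\varphi$, and then $(\Pi^{\mathsf T}\lambda)_j=\nabla_j\varphi$.

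Fix $s=\mathrm i\omega$ with $\omega\ge0$, and let $d\in\mathbb C^m$. The relation $\lambda=K^{\mathsf T}d$ is equivalent to $Q^{-1}\lambda+\Pi Z^{-1}(\Pi^{\mathsf T}\lambda-d)=0$. This in turn is equivalent to
$$\sum_bY_b\,\nabla_b\varphi\,\nabla_b\psi=\sum_jY_jd_j\nabla_j\psi\quad\text{for all node functions }\psi, \tag{4}$$
where $Y_e=1/q_e$ and $Y_j=1/Z_{jj}$. Equation (4) is Kirchhoff's current law for a circuit with admittances $Y_b$ and series voltage sources $d_j$. Every $Y_b$ has argument in $(-\pi/2,0]$.

### B. Stability Analysis

Recall that $\theta=\sin^2(\pi/8)=1/(4+2\sqrt2)$.

**Theorem 4.1 (Guaranteed Margin on Trees).** Let Assumptions 2.1, 2.2 and 4.1 hold. The closed loop is globally exponentially stable

(i) for every common time constant if $\|W\Delta\|_\infty<1/m$;

(ii) for all $\tau_1,\dots,\tau_m>0$ if
$$\|W\Delta\|_\infty<\frac{\kappa^{-\theta}}{6\sqrt{mp}\,(2+\ln\kappa)}.$$

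*Proof of Theorem 4.1:* By the small-gain theorem it suffices to bound $\|K\|_\infty$.

For (i), put $M=H+\Pi^{\mathsf T}Q\Pi$. Then $K(s)=(s\tau I/\eta+M)^{-1}M\,K(0)$. The matrix multiplying $K(0)$ has norm at most one on the imaginary axis. By (3) and total unimodularity, $\|K(0)\|\le m$.

For (ii), take $t\in(0,\pi/4]$ and define $r\ge2$ by $1-2/r=\sin(\pi/4-t)$. Let $F(z)=|z|^{r-2}z$. For $z\ne z'$, the number $\beta=(z-z')\overline{(F(z)-F(z'))}$ satisfies
$$|\arg\beta|\le\frac\pi4-t,\qquad |\beta|\ge3^{-r}|z-z'|^r. \tag{5}$$
The first inequality is that of [12], and we include a proof. Put $a=z-z'$. The derivative of $F$ at a point $z_1$ satisfies
$$a\,\overline{DF(z_1)[a]}=|z_1|^{r-2}|a|^2\big(\tfrac r2+(\tfrac r2-1)\sigma\big)$$
for some $|\sigma|=1$. The last factor has real part at least one, and its argument has modulus at most $\arcsin(1-2/r)$. Integrating along the segment from $z'$ to $z$ gives the first inequality. It also gives
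$$\operatorname{Re}\beta\ge|a|^r\int_0^1|x-\tfrac12|^{r-2}dx=\frac{2^{2-r}}{r-1}|a|^r\ge3^{-r}|a|^r .$$

Now let $d$ be the $j$th unit vector, so that $\nabla_e\varphi=K_{je}$. Normalize $\varphi$ to vanish at the tail of transfer $j$. Its value at the head is then $\varphi_1=(K\Pi)_{jj}$. Choosing $\psi=\overline{F(\varphi)}$ in (4) gives
$$\sum_bY_b\beta_b=Y_j\overline{F(\varphi_1)},\qquad \beta_b=\nabla_b\varphi\,\overline{\nabla_bF(\varphi)}.$$
By (5), every nonzero term $e^{\mathrm i\pi/4}Y_b\beta_b$ has argument of modulus at most $\pi/2-t$. Taking real parts after this rotation, we obtain
$$\sin t\,\sum_b|Y_b||\beta_b|\le|Y_j||\varphi_1|^{r-1}. \tag{6}$$
Since $\beta_j=|\varphi_1|^r$, the term $b=j$ shows that
$$|(K\Pi)_{jj}|=|\varphi_1|\le1/\sin t . \tag{7}$$
The term $b=e$ in (6), together with $q_e|Y_j|\le\kappa$, then gives $|\beta_e|\le\kappa/\sin^rt$. By (5),
$$|K_{je}(\mathrm i\omega)|\le3\kappa^{1/r}/\sin t .$$

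Finally take $t=1/(2+\ln\kappa)$. Then $1/r\le\theta+t/2$, $\kappa^{t/2}\le\exp(1/2)$ and $\sin t\ge0.9t$. Every entry of $K(\mathrm i\omega)$ therefore has modulus at most $6(2+\ln\kappa)\kappa^\theta$, which proves (ii). $\square$

### C. Extremal Networks

The usual energy estimate corresponds to $r=2$ above and gives the exponent $1/2$. The next result shows that the improved exponent $\theta$ cannot be lowered, and that the exponential dependence on $m$ in Theorem 3.2 cannot be removed.

**Theorem 4.2 (Destabilization by Small Model Errors).** Call a problem satisfying Assumption 4.1 *$\delta$-fragile* if the following holds. For every admissible $\eta$, and every model and estimator satisfying Assumption 2.2 with $\Pi_w$ invertible, there are time constants $\tau_j\propto h_j$ and a stable plant with the model's DC gains such that $\|\Delta\|_\infty\le\delta$ and the closed loop has an eigenvalue on the imaginary axis.

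(i) For each $\theta'\in(0,\theta)$ there is a constant $C$ such that, for all large $\kappa$, some problem with $m,p\le C\ln\kappa$ is $C\kappa^{-\theta'}$-fragile.

(ii) There is a constant $C$ such that, for each $m\ge9$ divisible by three, some problem with $m$ inputs and fewer than $m$ outputs is $C\,1.1^{-m}$-fragile.

*Proof of Theorem 4.2:* We build a circuit whose potential grows geometrically while its phase winds, and then close the loop through the resulting large entry of $K$.

*Parameters.* We need an integer $N\ge3$ and numbers $\rho>1$, $R>\rho^2$ such that
$$z=\rho e^{\mathrm i\pi/N},\qquad \Omega=(z-1)(R/z-1)\qquad\text{satisfy}\qquad \frac\pi4<\arg\Omega<\frac\pi2. \tag{8}$$
For (ii), take $N=3$, $\rho=4/3$ and $R=100$. Then $\Omega=(377+221\sqrt3\,\mathrm i)/6$, and (8) holds.

For (i), put $r=1/\theta'>4+2\sqrt2$ and $t=\pi/(N\sqrt{r-1})$, and take $\rho=\exp(t)$ and $R=\rho^r$. As $N\to\infty$,
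$$\Omega/t^2\to\big(1+\mathrm i\sqrt{r-1}\big)\big(r-1-\mathrm i\sqrt{r-1}\big)=2(r-1)+\mathrm i(r-2)\sqrt{r-1}.$$
The imaginary part of the limit exceeds its real part because $r^2-8r+8>0$. Fix $N$ large enough that (8) holds.

In both cases define
$$Y=-\Omega/\bar\Omega,\qquad Y_0=(1-z)+Y(1-\bar z),\qquad \gamma=\frac{|1-z|^2}{1-\rho^2/R}>0 .$$
By (8), $Y=e^{-\mathrm i\vartheta}$ for some $\vartheta\in(0,\pi/2)$. The identity $\Omega+Y\bar\Omega=0$ reads
$$R\big[(1-1/z)+Y(1-1/\bar z)\big]=-Y_0. \tag{9}$$
Multiplying (9) by $\rho^2/R$ and adding the definition of $Y_0$ gives
$$Y_0=\gamma(1+Y). \tag{10}$$

*The network.* Take a root and nodes $(k,l)$, with $0\le k\le n$ and $l\in\mathbb Z/N\mathbb Z$. For each $l$, include the following branches.

| Type | Tail and head | Admittance |
|---|---|---|
| line | $(k,l)\to(k+1,l)$, $k<n$ | $R^{-k}$ |
| transfer | $(k,l)\to(k+1,l-1)$, $k<n$ | $YR^{-k}$ |
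| line | $(n,l)\to$ root | $\gamma R^{-n}$ |
| transfer | $(n,l)\to$ root | $\gamma YR^{-n}$ |
| source transfer | root $\to(0,l)$ | $Y$ |

The lines form a tree consisting of $N$ paths joined at the root, so $p=N(n+1)$ and $m=N(n+2)$. At any prescribed $\omega>0$, these admittances are realized by
$$q_e=1/Y_e,\qquad h_j=\cos\vartheta/|Y_j|,\qquad \tau_j=\eta h_j\tan\vartheta/\omega .$$
The weights do not depend on $\omega$. All their ratios are at most $C_1R^n$, with $C_1$ independent of $n$.

*An exact solution.* Set $\varphi(\text{root})=0$ and $\varphi(k,l)=z^ke^{2\pi\mathrm il/N}$. On the $l$th source transfer put $d_j=(1+Y_0/Y)\varphi(0,l)$, and put $d_j=0$ on all other transfers.

From level $k$ to level $k+1$, the potential is multiplied by $z$ along a line and by $\bar z$ along a transfer. The current leaving $(k,l)$ towards level $k+1$ is therefore $Y_0R^{-k}\varphi(k,l)$. By (10), the same formula gives the current from level $n$ to the root.

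By (9), the current leaving $(k,l)$ towards level $k-1$ is $-Y_0R^{-k}\varphi(k,l)$. At level zero, the current leaving through the source transfer is $Y(\varphi(0,l)-d_j)=-Y_0\varphi(0,l)$. So the current law holds at every node other than the root. It also holds at the root, because the node equations sum to zero. This verifies (4).

On a line $e$ ending at the root, $|(K^{\mathsf T}d)_e|=\rho^n$. The vector $d$ has $N$ nonzero entries, whose modulus is independent of $n$. Hence, for some $j$,
$$|K_{je}(\mathrm i\omega)|\ge c_1\rho^n, \tag{11}$$
with $c_1>0$ independent of $n$ and $\omega$.

*The model error.* For real $b_1,b_2$, consider
$$b(s)=\frac{b_1s+b_2s^2}{(s+1)^3}. \tag{12}$$
The value $b(\mathrm i)$ can be any complex number. For real $x$ we have $|b(\mathrm ix)|\le2\sqrt2\,|b(\mathrm i)|\,|x|/(1+x^2)$. Thus $\|b\|_\infty\le\sqrt2|b(\mathrm i)|$ and $\|sb\|_\infty\le2\sqrt2|b(\mathrm i)|$.

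With the tuning above, $K(\mathrm i\omega)$ does not depend on $\omega$, while $W(\mathrm i\omega)\to I$ as $\omega\to0$. Choose $\omega$ so that $k_0=(KW)_{je}(\mathrm i\omega)$ has modulus at least $c_1\rho^n/2$. Let the only nonzero entry of $\Delta$ be $\Delta_{ej}(s)=b(s/\omega)$, with $b(\mathrm i)=-1/k_0$. Then $\det(I+KW\Delta)$ vanishes at $\mathrm i\omega$, and $\|\Delta\|_\infty\le2\sqrt2\,\rho^{-n}/c_1$.

For (i), take the largest $n$ with $C_1R^n\le\kappa$, so that $\rho^{-n}=O(\kappa^{-\theta'})$. For (ii), take $n=m/3-2$ and note that $(4/3)^{1/3}>1.1$. $\square$

Consider now all problems satisfying Assumption 4.1 with $m,p\le\ln^2\kappa$, controlled with the gain $\mathbf L^\circ$. Theorems 4.1 and 4.2 show that the worst-case margin under per-input tuning is
$$\kappa^{-\sin^2(\pi/8)+o(1)}\qquad(\kappa\to\infty).$$
Under a common time constant, the same problems have margin at least $1/\ln^2\kappa$. When $\Pi_w$ is invertible, no other estimator gain improves the exponent.

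## V. Reduced-Model Designs for Two-Timescale Systems

As in [1], let the plant be
$$\begin{aligned}\dot x_1&=A_{11}x_1+A_{12}x_2+B_1u+E_1w,\\ \varepsilon\dot x_2&=A_{21}x_1+A_{22}x_2+B_2u+E_2w,\end{aligned}\qquad y=C_1x_1+C_2x_2. \tag{13}$$
The reduced model is obtained by setting $\varepsilon=0$ and eliminating $x_2$. It has the same DC gains as (13). Its state matrix is $A_0=A_{11}-A_{12}A_{22}^{-1}A_{21}$ and its input matrix is $B_0=B_1-A_{12}A_{22}^{-1}B_2$. The formula $B_0=B_1$ in [1, (18)] agrees with this when $A_{12}=0$, as in the next example.

### A. A Counterexample

According to [1, Theorem 4.1], for each stabilizing estimator gain there is an $\varepsilon^*>0$ such that the reduced-model design is stable for all $\varepsilon<\varepsilon^*$ and all common $\tau>0$. This statement needs an additional hypothesis.

**Proposition 5.1 (Failure of Unconditional Stability).** Let $f(u)=u^2/2$, $g(y)=y^2/2$, $\mathcal U=\mathbb R$, and
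$$\dot x_1=-x_1-2u+w,\qquad\varepsilon\dot x_2=-x_2+u,\qquad y=x_1+3x_2 .$$
The hypotheses of [1, Theorem 4.1] hold. For every stabilizing $\mathbf L$, all sufficiently small $\varepsilon$, and all $\tau\le\eta\varepsilon/20$, the closed loop is unstable.

*Proof of Proposition 5.1:* The plant and $A_{22}$ are Hurwitz. The non-resonance matrix required in [1] is $\left[\begin{smallmatrix}-1&1\\1&0\end{smallmatrix}\right]$, which is nonsingular. Here $\Pi=1$ and $\Delta(s)=-3\varepsilon s/(1+\varepsilon s)$. Any positive zero of
$$\frac{\tau s}{\eta}+2-3W(s)\frac{\varepsilon s}{1+\varepsilon s}$$
is a closed-loop eigenvalue. This function equals $2$ at $s=0$ and is at most $2.45-2.7\,W(9/\varepsilon)$ at $s=9/\varepsilon$. Since $W(\infty)=1$, it changes sign when $\varepsilon$ is small. $\square$

The gap lies in [1, (23)], where the derivative of the quasi-steady state omits the term $A_{22}^{-1}B_2\dot u$. The exact-model result [1, Theorem 3.2] is unaffected.

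### B. Stability Analysis

Let $P_{\rm f}(s)=C_2(sI-A_{22})^{-1}B_2$ be the transfer matrix of the fast subsystem.

**Theorem 5.2 (Corrected Reduced-Model Theorem).** Let $A_{22}$ be Hurwitz, and let the reduced model and $\mathbf L$ satisfy Assumption 2.2. Suppose that either

(a) $\|P_{\rm f}-P_{\rm f}(0)\|_\infty<1/\Gamma(\Pi)$, as is the case when $B_2=0$ or $C_2=0$; or

(b) the controller uses $v=\Pi_w\hat w$ in (2).

Then there is an $\varepsilon^*>0$ such that the conclusions of Theorem 3.2 hold for all $\varepsilon\in(0,\varepsilon^*)$, all $f,g,\mathcal U,\eta$ satisfying Assumption 2.1, and all $\tau_1,\dots,\tau_m>0$.

*Proof of Theorem 5.2:* With $\mathcal R=(\varepsilon sI-A_{22})^{-1}$, the plant transfer matrix is
$$P(s)=(C_1+C_2\mathcal RA_{21})(sI-A_{11}-A_{12}\mathcal RA_{21})^{-1}(B_1+A_{12}\mathcal RB_2)+P_{\rm f}(\varepsilon s).$$
On $\operatorname{Re}s\ge0$ we have
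$$\|\mathcal R\|\le c,\qquad\|\mathcal R+A_{22}^{-1}\|\le c\varepsilon|s|,\qquad\|(sI-A_0)^{-1}\|\le c/(1+|s|).$$
For small $\varepsilon$, a Neumann series shows that the middle inverse exists on this half-plane and differs from $(sI-A_0)^{-1}$ by $O(\varepsilon/(1+|s|))$. So the plant is stable, and we obtain the standard two-frequency-scale approximation [17]
$$\Delta(s)=P_{\rm f}(\varepsilon s)-P_{\rm f}(0)+O(\varepsilon),\qquad\text{uniformly on }\operatorname{Re}s\ge0 .$$
Since $\|P_{\rm f}(\varepsilon s)-P_{\rm f}(0)\|\le c\varepsilon|s|$, every fixed stable strictly proper $W_0$ satisfies $\|W_0\Delta\|_\infty=O(\varepsilon)$.

In case (a), taking $W_0=W-I$ gives $\|W\Delta\|_\infty\le\|P_{\rm f}-P_{\rm f}(0)\|_\infty+O(\varepsilon)$, and Theorem 3.2 applies. In case (b), the transfer matrix $W_0$ from $y$ to $v$ is itself strictly proper. The steady-state value of $v$ is still $\Pi_ww$, so the proof of Theorem 3.2 applies with $W_0$ in place of $W$. None of the estimates above involves the costs or the tuning. $\square$

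### C. Size of the Threshold

The errors in Theorem 4.2 were chosen freely. A single first-order actuator lag can do the same damage.

**Theorem 5.3 (One Neglected Lag).** Take any problem constructed in Theorem 4.2 with $n$ sufficiently large. There is a plant (13) with $C_2=0$, whose only fast state is a lag on one input, such that $\|\Delta\|_\infty\le(\sqrt p+9)\varepsilon$ for all $\varepsilon>0$. With the gain $\mathbf L^\circ$:

(i) the closed loop is stable for every common $\tau$ whenever $\varepsilon<1/(m(\sqrt p+9))$;

(ii) for a tuning $\tau_j\propto h_j$, it fails to be asymptotically stable at some $\varepsilon=O(\kappa^{-\theta'})$ in the first family, and at some $\varepsilon=O(1.1^{-m})$ in the second.

*Proof of Theorem 5.3:* Use the tuning with $\omega=1$ and the indices $j,e$ from (11). Let the reduced model be
$$y=\frac{\Pi u+w}{s+1}+\mathbf 1_e\,b(s)u_j,$$
where $\mathbf 1_e$ is the $e$th unit vector and $b$ has the form (12). In the plant, $u_j$ first passes through $1/(1+\varepsilon s)$. The only nonzero column of $\Delta$ is then column $j$, which equals $-\hat P_j(s)\,\varepsilon s/(1+\varepsilon s)$. Thus $\det(I+K\Delta)$ vanishes at $s=\mathrm i$ if
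$$K_{je}(\mathrm i)\,b(\mathrm i)=1-\frac{\mathrm i}{\varepsilon}-\frac{(K(\mathrm i)\Pi)_{jj}}{1+\mathrm i}.$$
Choose $b$ so that this holds at $\varepsilon=1/|K_{je}(\mathrm i)|\le1$. Together with (11), this proves (ii).

By (7) with $t=\pi/4$, we have $|(K\Pi)_{jj}|\le\sqrt2$. Hence $|b(\mathrm i)|\le3$ and $\|sb\|_\infty<9$. For every $\varepsilon>0$ it follows that $\|\Delta\|_\infty\le\varepsilon\|s\hat P_j\|_\infty\le(\sqrt p+9)\varepsilon$. Theorem 4.1(i) now gives (i). $\square$

## VI. Application to Fast Frequency Control

For few inputs, Theorem 3.2 gives usable numbers. In the case study of [1], two inverters with lags $\varepsilon_1=\varepsilon_2=0.3$ s act on the grid frequency through
$$G(s)=\frac{1+10s}{M_0s(1+10s)+20+128s},\qquad M_0=26.3083 .$$
The reduced model omits the lags. Here $\Pi=(0.05,\,0.05)$, so $\alpha=20$, $\nu=1$ and $\Gamma(\Pi)=20\sqrt5$.

At $s=\mathrm i\omega$, the squared modulus of the denominator exceeds $|M_0s(1+10s)|^2$ by $400+(128^2-144M_0)\omega^2>0$. Hence $\|sG\|_\infty\le1/M_0$ and $\|\Delta\|_\infty\le\sqrt2\max_j\varepsilon_j/M_0$.

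With the gain $\mathbf L^\circ$, Theorem 3.2 therefore applies whenever $\max_j\varepsilon_j\le0.41$ s. This covers the stated lags for every penalty weight, all power limits, and every pair of controller time constants. The simulations in [1] use a different estimator gain, for which $\|W\Delta\|_\infty$ would have to be evaluated separately.

## VII. Conclusion

For separable costs, EE-FBO tolerates a fixed amount of dynamic model error under every choice of weights and per-input gains. In the worst case this amount is exponentially small in the number of inputs. For unconstrained quadratic costs on small trees, it decays with the weight ratio at the exact exponent $\sin^2(\pi/8)$. The same limits apply to the threshold on neglected fast dynamics.

Two questions remain open. For network matrices, the base of the exponential lies between $1.1$ and $2$, and we have not determined it. We also do not know whether the exponent $\theta$ suffices for global stability with non-quadratic costs.

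## Appendix: Proofs

*Proof of Proposition 3.1:* The inputs in $\mathcal J$ obey an equation of the same form as the full input, with $\Pi$ replaced by its columns in $\mathcal J$ and $v$ replaced by $v^{\mathcal J}$. Deleting columns creates no new submatrices and does not increase the spectral norm, so every estimate below remains valid with the original $|\cdot|_\Pi$. We therefore write the proof for $\mathcal J=\{1,\dots,m\}$. Put $\mathcal G(u)=u-\eta\nabla_u\Psi(u,v)$.

*A static estimate.* Fix $v$ and $a\in\mathcal U$, and let $\bar r=P_{\mathcal U}(\mathcal G(a))-a$. We claim that, for all $h\in\mathbb R^p$,
$$\eta\,\big|h^{\mathsf T}\big(\nabla g(\Pi a+v)-\nabla g(\Pi u^\star(v)+v)\big)\big|\le|\bar r|_1\,|h|_\Pi. \tag{14}$$

Let $\tilde a=a-u^\star(v)$. By separability, the differences of $\nabla f$ and $\nabla g$ between the two points are $H\tilde a$ and $Q\Pi\tilde a$, with diagonal $H\succeq\mu I$ and $0\preceq Q\preceq\ell_gI$. Put $M=H+\Pi^{\mathsf T}Q\Pi$. Since $\mathcal U$ is a box, the difference of the projections is $\Lambda(\tilde a-\eta M\tilde a)$ for some diagonal $0\preceq\Lambda\preceq I$. Hence
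$$-\bar r=(I-\Lambda+\eta\Lambda M)\tilde a .$$
If $x$ solves
$$(I-\Lambda+\eta M\Lambda)x=\eta\Pi^{\mathsf T}Qh, \tag{15}$$
then the left side of (14) equals $|x^{\mathsf T}\bar r|$. It suffices to show that (15) has a solution with $|x|_\infty\le|h|_\Pi$.

Regard the diagonal of $\Lambda$ as a variable in $[0,1]^m$. The determinant in (15) and the numerators in Cramer's rule are affine in each entry separately. At the vertex with support $J$, the determinant is $\det(\eta M_{JJ})>0$. By multi-affine interpolation, the determinant is positive on the cube, and $x$ is a convex combination of its values at the vertices.

At the vertex with support $J$, write $\Pi_J$ for the corresponding columns. Then
$$x_J=M_{JJ}^{-1}\Pi_J^{\mathsf T}Qh,\qquad x_j=\eta\Pi_j^{\mathsf T}Q(h-\Pi_Jx_J)\quad(j\notin J).$$
By (3), $|x_J|_\infty\le|h|_\Pi$. Since $x_J$ solves a regularized least-squares problem, $|Q^{1/2}(h-\Pi_Jx_J)|\le|Q^{1/2}h|$. So $|x_j|\le\eta\ell_g\|\Pi\||h|\le|h|_\Pi$ for $j\notin J$. This proves (14).

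*Dissipation.* To allow for infeasible initial inputs, write $u=a+b$ with
$$b(t)=\exp(-tT^{-1})\big(u(0)-u^\star(v(0))\big).$$
Let $\pi=P_{\mathcal U}(\mathcal G(u))$. Then $T\dot a=\pi-a$ and $a(0)=u^\star(v(0))$, so each $a_j$ stays in its interval. The function
$$S(t)=\Psi(a,v)-\Psi(u^\star(v),v)$$
is therefore nonnegative, with $S(0)=0$. By the envelope theorem,
$$\dot S=\nabla_u\Psi(a,v)^{\mathsf T}\dot a+\big(\nabla g(\Pi a+v)-\nabla g(\Pi u^\star(v)+v)\big)^{\mathsf T}\dot v .$$

The projection inequality in coordinate $j$ gives $(\mathcal G_j(u)-\pi_j)\dot a_j\ge0$. Also,
$$\mathcal G(u)-\pi=\mathcal G(u)-\mathcal G(a)-\eta\nabla_u\Psi(a,v)-T\dot a .$$
Since $|\mathcal G(u)-\mathcal G(a)|\le|b|$, summing over $j$ yields
$$\eta\nabla_u\Psi(a,v)^{\mathsf T}\dot a\le-|T^{1/2}\dot a|^2+|b||\dot a|.$$

Put $\sigma=\sum_j\tau_j$. Since $|\bar r-T\dot a|\le|b|$, we have $|\bar r|_1\le\sqrt\sigma\,|T^{1/2}\dot a|+\sqrt m\,|b|$. Applying (14) with $h=\dot v$ gives
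$$\eta\dot S\le-|T^{1/2}\dot a|^2+|b||\dot a|+\big(\sqrt\sigma\,|T^{1/2}\dot a|+\sqrt m\,|b|\big)|\dot v|_\Pi .$$

Integrate over $[0,t]$, and set $N_a=\|T^{1/2}\dot a\|_t/\sqrt\sigma$ and $N_v=\big\|\,|\dot v|_\Pi\big\|_t$. The Cauchy–Schwarz inequality gives
$$N_a^2\le N_0N_a+(N_a+N_0)N_v,$$
where $N_0=c|b(0)|$ and $c$ depends only on $T$. Hence $(N_a+N_0)(N_a-2N_0)\le(N_a+N_0)N_v$, and so $N_a\le N_v+2N_0$.

Finally, $N_a^2$ is a weighted average of the numbers $\|\dot a_j\|_t^2$, so $\min_j\|\dot a_j\|_t\le N_a$. Since $\|\dot b\|_t\le c|b(0)|$, the proposition follows. $\square$
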